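# Sample-and-Price: Learning-Augmented $k$-Median Clustering with Ratio $1+\alpha+O(\alpha^2)$ in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean $k$-median clustering with predicted labels of error rate $\alpha<1/2$. The Sample-and-Search algorithm of Cheng, Song, Mo and Ding has ratio $1+(6+\epsilon)\alpha+O(\alpha^2)$. The best earlier ratio we know of, due to Fan and Shin, is $1+4\alpha/(1-2\alpha)$. We obtain the ratio $\rho(\alpha)+\epsilon$, where
$$\rho(\alpha)=\frac1{1-2\alpha}-\min\Big\{\frac{\alpha}{1-\alpha},\,1-2\alpha\Big\}=1+\alpha+O(\alpha^2),$$
in time linear in the number of points and in the dimension. Earlier methods treat each predicted cluster separately. Ours chooses the centers jointly, through a repeated game in which a cluster may pay to hand points to the others. A variant achieves $1+\alpha+O(\alpha^2)+\epsilon$ with only polynomial dependence on $1/\epsilon$.

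## 1 Introduction

The *$k$-median* problem asks for $k$ centers that minimize the total distance from $n$ given points in $\mathbb R^d$ to their nearest centers. It is a standard model for clustering noisy data, because a distant point has less influence on it than on the $k$-means objective. In high dimensions it is APX-hard (Cohen-Addad, Karthik, and Lee 2022), so ratios arbitrarily close to one require extra information.

| Method | Approximation ratio | Ratio at $\alpha=0.1$ | Time |
|---|---|---|---|
| Nguyen et al. (2023) | $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ | 2.10 | $\tilde O(nd)$ |
| Huang et al. (2025) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | 1.78 | exponential in $d$ |
| Cheng et al. (2026) | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | 1.78 | $2^{O(1/(\alpha\epsilon)^4)}\tilde O(nd)$ |
| Fan and Shin (2025) | $1+\frac{4\alpha}{1-2\alpha}$ | 1.50 | one median per cluster |
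| Theorem 2.1 | $1+\frac{\alpha}{(1-\alpha)(1-2\alpha)}+\epsilon$ | 1.14 | $(2^{\tilde O(1/\epsilon^2)}+k\epsilon^{-8})\tilde O(nd)$ |
| Theorem B.1 | $1+\alpha+O(\alpha^2)+\epsilon$ | – | $\tilde O(\epsilon^{-7}ndk)$ |

*Table 1: Results for $\alpha\le1/5$. The numerical column lets $\epsilon\to0$. Theorem 2.1 also covers the remaining $\alpha<1/2$.*

**Learning-augmented algorithms.** Ergun et al. (2022) proposed supplying this information as predicted cluster labels, of which at most an $\alpha$ fraction per cluster are wrong. Their $k$-median guarantee needs $\alpha=\tilde O(1/k)$. Nguyen, Chaturvedi, and Nguyen (2023) extended the range to $\alpha<1/2$ with ratio $1+O(\alpha)$ for small $\alpha$. Huang et al. (2025) lowered the coefficient of $\alpha$ from 7 to $6+\epsilon$ by a grid search in $\mathbb R^d$. Cheng et al. (2026) kept that ratio and moved the search to a sampled subspace, which made the time linear in $d$. Working in general metrics, Fan and Shin (2025, Section 3) showed that the medians of the predicted clusters already give $1+4\alpha/(1-2\alpha)$.

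These methods compute the $i$-th center from the $i$-th predicted cluster and charge it for the $i$-th optimal cluster. This approach has a simple limit. Suppose a predicted cluster has $m/2$ points at $0$ and $m/2$ points at $1$. The true cluster may have $\alpha m$ more points at either location and $\alpha m$ fewer at the other. Every center costs at least $m/2$ on average over the two cases, while the optimum is $(1/2-\alpha)m$. So a cluster-by-cluster argument based on the overlap condition cannot prove a ratio below $1/(1-2\alpha)\ge1+2\alpha$. This raises a question: *can the centers be chosen jointly so as to pass this limit, still in time linear in $n$ and $d$?*

**Key ideas and main contributions.** We answer yes, for every $\alpha\in(0,1/2)$. The points missing from one predicted cluster are present in the others, and the algorithm lets the clusters trade them. Each cluster maintains a distribution over guesses. A guess consists of a center and a set of points to keep. In each round, every cluster announces a random center and pays, for each point it gives up, the distance to the nearest center announced by another cluster. The guesses are then updated by no-regret learning.

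The difficulty is that a random center must serve both the points kept by its own guess and the points that other clusters send to it. We prove a rounding inequality (Lemma 2.4) that bounds the two costs together. It uses the fact that Euclidean distance is of negative type.

For $\alpha\le1-1/\sqrt2\approx0.293$ the resulting ratio is
$$\rho(\alpha)=1+\frac{\alpha}{(1-\alpha)(1-2\alpha)}.$$
Thus the numerator $6\alpha-4\alpha^2$ of Cheng et al. becomes $\alpha$. The cost of coordination is a polynomial dependence on $k$, where their time has only a logarithmic one. For $\alpha\le1/5$ the dependence is essentially that of evaluating a solution. Appendix B removes the exponential dependence on $1/\epsilon$, which Cheng et al. asked about, while keeping the coefficient of $\alpha$ equal to one.

### 1.1 Preliminaries

**Notations.** The input $X$ is a multiset of $n$ points in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Write $\mathtt{dist}(p,C)=\min_{c\in C}\|p-c\|$ and $\mathtt{Cost}(P,C)=\sum_{p\in P}\mathtt{dist}(p,C)$. Fix optimal clusters $X_1^*,\dots,X_k^*$ with medians $c_1^*,\dots,c_k^*$. Put $\mathrm{OPT}_i=\mathtt{Cost}(X_i^*,c_i^*)$ and $\mathrm{OPT}=\sum_i\mathrm{OPT}_i$. Running times count operations on real numbers.

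**Definition 1.1 (learning-augmented $k$-median).** Along with $X$, we receive $\alpha$ and a partition $\tilde X_1,\dots,\tilde X_k$ of $X$ such that
$$|\tilde X_i\cap X_i^*|\ge(1-\alpha)\max(|\tilde X_i|,|X_i^*|)\qquad\text{for all }i.$$
The task is to find a set $C$ of at most $k$ centers with small $\mathtt{Cost}(X,C)$.

Let $T_i=\tilde X_i\cap X_i^*$ and $n_i=|\tilde X_i|$. We may assume $n_i>0$, and we set $r_i=\mathrm{OPT}_i/n_i$. Throughout,
$$\omega=1-2\alpha,\qquad \beta=\frac{\alpha}{1-\alpha},\qquad \lambda=\frac\beta\omega,\qquad \theta=\min(\lambda,1).$$
Definition 1.1 gives $|X_i^*\setminus T_i|\le\beta|T_i|$. Checking the cases $\lambda\le1$ and $\lambda>1$ shows that
$$\rho:=\rho(\alpha)=1+\theta+2(1-\alpha)(\lambda-\theta),\qquad 1\le\rho\le1/\omega.\tag{1}$$

We use two classical tools.

**Proposition 1.1 (Schoenberg 1937).** For every finite subset $Y$ of a Euclidean space there is a map $\phi$ into a Euclidean space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|$ for all $x,y\in Y$.

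The *regret* of an online algorithm is its total loss minus the total loss of the best fixed choice.

**Proposition 1.2 (Cesa-Bianchi and Lugosi 2006, Theorem 2.2; Zinkevich 2003).** The following bounds hold for every sequence of $N$ losses.

1. Suppose $L$ experts have losses in $[-G,G]$. Exponential weights with rate $\sqrt{2\ln L/N}/G$, charged the weighted average loss, has regret at most $G\sqrt{2N\ln L}$.
2. Suppose the losses are convex, with subgradients of norm at most $G$, on a compact convex set of diameter at most $\Gamma$. Projected gradient descent with step $\Gamma/(G\sqrt N)$ has regret at most $\Gamma G\sqrt N$.

Both statements are deterministic, so they apply when the losses depend on the learner's own play.

**Range of the error rate.** Like Cheng et al., we assume $\alpha<1/2$. Any known upper bound on the true rate may be used as $\alpha$.

### 1.2 Other related work

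**$k$-median without predictions.** Cohen-Addad et al. (2025) gave a $(2+\epsilon)$-approximation in general metrics, and a preprint of OpenAI (2026) claims $1+2/e+\epsilon$. Byrka et al. (2026) obtain $1.71955$ in Euclidean space. Our ratio is below all of these for $\alpha\le1/4$, where $\rho\le5/3$. From about $\alpha=0.26$ on, the algorithm of Byrka et al. has the better ratio, and our advantage there is the linear dependence on $n$. Hebbar et al. (2026) apply online learning to $k$-median in a different model, with a sequence of instances.

**Sources of the techniques.** Searching a grid in the span of a sample follows Bădoiu, Har-Peled, and Indyk (2002), Kumar, Sabharwal, and Sen (2010), and Cheng et al. Storing the distance to a subspace in one extra coordinate follows Sohler and Woodruff (2018). Our anchors adapt the sample-and-clip step of Nguyen et al. Summing individual regret bounds to control a global cost is the method of Blum et al. (2008) and Roughgarden (2015). The new ingredients are the pricing game and the rounding inequality.

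## 2 Algorithm and Theoretical Analysis

Section 2.1 describes the algorithm and states its guarantee. Section 2.2 proves it.

### 2.1 The Proposed Algorithm and Main Theorem

A *candidate* is a pair $c=(c^\circ,h)\in\mathbb R^d\times\mathbb R_{\ge0}$. Its distance to a point $x\in\mathbb R^d$ is
$$D(x,c)=\sqrt{\|x-c^\circ\|^2+h^2}.$$
The height $h$ is needed because missing points can pull $c_i^*$ out of the affine hull of $\tilde X_i$. A *mask* on a multiset $P$ is a vector $t\in[0,1]^P$ whose average entry is at least $1-\alpha$. For example, the indicator $\mathbf 1_{T_i}$ is a mask on $\tilde X_i$.

The algorithm has three stages.

1. **Localization.** Find an anchor $a_i$ and a radius $R_i$ with $\|a_i-c_i^*\|\le R_i$.
2. **Candidate generation.** Build a short list $L_i$ of candidates over a sampled flat.
3. **Joint selection.** Play the pricing game and keep the cheapest center set that appears.

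Let $\zeta=c_0\omega^2\epsilon$ for a small absolute constant $c_0\le 1/2$. Set $K=1$ if $\alpha\le1/5$ and $K=k/\omega$ otherwise, and put $\eta=\zeta/K$. Let $\mathrm{rad}_i(x)$ be the smallest radius of a closed ball around $x$ that contains at least $(1-\alpha-\omega/12)n_i$ points of $\tilde X_i$.

---

**Algorithm 1: Sample-and-Price**

1. For each $i$, draw $\lceil\log_2(4k/\delta)\rceil$ independent uniform points of $\tilde X_i$. Let $a_i$ be the one with the smallest $\mathrm{rad}_i$.
2. If $\alpha\le1/5$, set $R_i=11\,\mathrm{rad}_i(a_i)$. Otherwise set $R_i=26\,\mathtt{Cost}(X,\{a_1,\dots,a_k\})/(\omega n_i)$.
3. Set $B_i=R_i/\eta$. For $p\in\tilde X_i$, let $\bar p$ be its projection onto the ball of radius $B_i$ around $a_i$, and let $\Delta_p=\|p-\bar p\|$.
4. Put $m=\lceil\zeta^{-2}\rceil$. Repeat the following $\lceil2\zeta^{-1}\ln(2/\delta)\rceil$ times.
   - (a) For each $i$, choose $j$ uniformly from $\{0,\dots,m-1\}$ and draw $j$ independent uniform points $p\in\tilde X_i$. Let $F_i$ be the affine hull of $a_i$ and the corresponding points $\bar p$.
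   - (b) For each $\sigma=2^{-l}R_i$ with integer $0\le l\le\log_2(1/\eta)$, take a cubic grid in $F_i\times\mathbb R$ with origin $(a_i,0)$ and side $\zeta\sigma/\sqrt m$. The list $L_i$ consists of the grid points $c$, over all $\sigma$, with $h\ge0$ and $D(a_i,c)\le\sigma$. If $R_i=0$, take $L_i=\{(a_i,0)\}$.
   - (c) Run Algorithm 2.
5. Return the cheapest center set found.

---

**Algorithm 2: The pricing game**

Let $L=\max_i|L_i|$ and $N=\lceil\eta^{-4}\ln(2L)\rceil$. Cluster $i$ keeps a distribution $\mu_i$ on $L_i$, initially uniform. For each $c\in L_i$ it keeps a mask $t^c$ on $\tilde X_i$, initially all ones, whose average is denoted $\tau^c$. Play $N$ rounds as follows.

1. **Announce.** Independently for each $i$, put $b_i=\beta\sum_c\mu_i(c)\tau^c$ and draw $c\sim\mu_i$. Choose $z_i=\bar p$ with probability $\dfrac{\theta\,t^c_p}{n_i(\tau^c+b_i)}$ for each $p\in\tilde X_i$, and $z_i=c^\circ$ otherwise.
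2. **Price.** For $p\in\tilde X_i$, let $o_p=\min_{j\ne i}\|p-z_j\|-\Delta_p$, where $\min\emptyset=\infty$. Let $\pi_p$ be $o_p$ clipped to $[0,2B_i]$.
3. **Update.** Define the loss
$$\ell_i(t,c)=\sum_{p\in\tilde X_i}\Big[t_p\big(\rho D(\bar p,c)-\beta D(z_i,c)\big)+(1-t_p)\pi_p\Big].$$
Update $\mu_i$ by exponential weights on the losses $\ell_i(t^c,c)$, with $G=4\rho B_in_i$. Then update each $t^c$ by projected gradient descent on $\ell_i(\cdot,c)$ over the set of masks, with $\Gamma=\sqrt{n_i}$ and $G=4\rho B_i\sqrt{n_i}$. If $B_i=0$, all losses vanish and no update is made.

Return the cheapest of the $N$ sets $Z=\{z_1,\dots,z_k\}$.

---

**Theorem 2.1.** *Let $\alpha\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns at most $k$ centers of cost at most $(\rho(\alpha)+\epsilon)\mathrm{OPT}$. Its running time is*
$$O\Big(K^5\big(2^{O(\zeta^{-2}\log(1/\zeta))}+k\zeta^{-8}\big)\,nd\log\frac{2k}\delta\Big).$$
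*In particular, for $\alpha\le1/5$ we have $K=1$ and $\zeta=\Theta(\epsilon)$.*

### 2.2 Proof of Theorem 2.1

The proof has three steps. Lemmas 2.2 and 2.3 show that each list contains a good substitute for the optimal center. Lemma 2.4 analyzes one announcement, and Lemma 2.5 turns this into a bound for the whole game. We then combine the bounds and count the running time.

**Lemma 2.2.** *With probability at least $1-\delta/4$, every $i$ satisfies*
$$\mathrm{rad}_i(a_i)\le24r_i/\omega,\qquad\|a_i-c_i^*\|\le\min(R_i,\,26r_i/\omega),$$
*and $\sum_in_iR_i=O(K/\omega)\,\mathrm{OPT}$.*

*Proof.* By Markov's inequality, at most $\omega n_i/12$ points of $T_i$ are farther than $12r_i/\omega$ from $c_i^*$. So at least $(1-\alpha-\omega/12)n_i\ge n_i/2$ points of $\tilde X_i$ are within that distance, and each of them has $\mathrm{rad}_i\le24r_i/\omega$. With probability at least $1-\delta/4$, such a point is sampled for every $i$. Assume this happens.

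Write $R=\mathrm{rad}_i(a_i)$ and $H=\|a_i-c_i^*\|$. The ball of radius $R$ around $a_i$ misses at most $(\alpha+\omega/12)n_i$ points of $\tilde X_i$. It therefore contains at least $\frac{11}{12}\omega\max(n_i,|X_i^*|)$ points of $T_i$. One of these is within $2r_i/\omega$ of $c_i^*$, so $H\le26r_i/\omega$.

Suppose $\alpha\le1/5$. The ball then contains at least a $0.55$ fraction of $X_i^*$. The difference $\|p-a_i\|-\|p-c_i^*\|$ is at most $2R-H$ for $p$ in the ball, and at most $H$ for all $p$. Optimality of $c_i^*$ gives
$$0\le0.55(2R-H)+0.45H.$$
Hence $H\le11R=R_i\le440r_i$.

Suppose $\alpha>1/5$, and let $U=\mathtt{Cost}(X,\{a_1,\dots,a_k\})$. Since $|X_i^*|\le2n_i$, we have $\mathrm{OPT}\le U\le(1+52/\omega)\mathrm{OPT}$. Thus $R_i\ge26r_i/\omega$ and $\sum_in_iR_i=O(k/\omega^2)\mathrm{OPT}$. ∎

We measure how well a candidate $\hat c\in L_i$ imitates a point $y\in\mathbb R^d$ by
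$$\mathrm{err}(x)=\big|D(x,\hat c)-\|x-y\|\big|,\qquad \mathcal E_i(\hat c,y)=\sum_{p\in\tilde X_i}\mathrm{err}(\bar p)+n_i\max_{c\in L_i}\mathrm{err}(c^\circ).$$

**Lemma 2.3.** *If $H=\|a_i-c_i^*\|\le R_i$, then*
$$\mathbb E\min_{\hat c\in L_i}\mathcal E_i(\hat c,c_i^*)\le n_i(6\zeta H+2\eta R_i).$$
*Moreover, $|L_i|\le2^{O(\zeta^{-2}\log(1/\zeta))}\log(2K)$ always.*

*Proof.* Let $q_1,\dots,q_m$ be independent uniform samples of the points $\bar p$, $p\in\tilde X_i$. Let $x_j$ be the projection of $c_i^*$ onto the affine hull of $a_i,q_1,\dots,q_j$, and let $h_j=\|c_i^*-x_j\|$. Define
$$\xi_j(q)=\frac{|\langle q-x_j,\,c_i^*-x_j\rangle|}{\|q-x_j\|},\qquad \xi_j(x_j)=0.$$
The next hull contains the line through $x_j$ and $q_{j+1}$, so $h_{j+1}^2\le h_j^2-\xi_j(q_{j+1})^2$. Telescoping from $h_0=H$ shows that $\mathbb E\,\xi_j(\bar p)^2\le H^2/m$ for uniform $j<m$ and an independent uniform $p$. Hence $\mathbb E\,\xi_j(\bar p)\le\zeta H$.

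Consider the ideal candidate $\tilde c=(x_j,h_j)$. For every $q$,
$$D(q,\tilde c)^2-\|q-c_i^*\|^2=2\langle q-x_j,c_i^*-x_j\rangle,\qquad D(q,\tilde c)\ge\|q-x_j\|.$$
So its error at $q$ is at most $2\xi_j(q)$, and is zero for $q\in F_i$. In particular $D(a_i,\tilde c)=H$.

If $H\le\eta R_i$, take $\hat c=(a_i,0)$. Otherwise some scale $\sigma$ lies in $[H,2H]$, and we obtain $\hat c\in L_i$ by rounding the coordinates of $\tilde c$ toward the origin of that grid. In both cases $\|\hat c-\tilde c\|\le2\zeta H+\eta R_i$, and every error grows by at most this amount. Since $c^\circ\in F_i$ for all $c\in L_i$, the first claim follows.

Each grid has dimension at most $m$. By a volume comparison it contributes $O(1/\zeta)^m$ points. There are $O(\log(1/\eta))$ grids. ∎

The next lemma determines the ratio. The first term on its left side is the cost of the points that a guess keeps. The second accounts for points that arrive expecting the center of an independent guess.

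**Lemma 2.4 (rounding inequality).** *Let $P$ be a finite multiset in $\mathbb R^d$. Let $(t,c)$ be a finitely supported random pair consisting of a mask on $P$ and a candidate. Let $\tau$ be the average of $t$, and put $b=\beta\,\mathbb E\tau$. Given $(t,c)$, choose $z=p$ with probability $\frac{\theta t_p}{|P|(\tau+b)}$ for each $p\in P$, and $z=c^\circ$ otherwise. If $(\tau',c')$ is a copy of $(\tau,c)$ independent of $(t,c,z)$, then*
$$\mathbb E\,\frac1{|P|}\sum_pt_p\|p-z\|+\beta\,\mathbb E\big[\tau'D(z,c')\big]\le\rho\;\mathbb E\,\frac1{|P|}\sum_pt_pD(p,c).$$

*Proof.* Note that $b\ge\alpha$ and $\tau+b\ge1$. First assume that all heights are zero, so that candidates are ordinary points. Write
$$f_t(x)=\frac1{|P|}\sum_pt_p\|p-x\|,\qquad A=\mathbb Ef_t(c),$$
and let $V$ denote the left side of the lemma.

Take $\phi$ from Proposition 1.1 on $P$ and the support of $c$. Define
$$\gamma=\phi(c),\quad s=\mathbb E\tau,\quad\bar\gamma=\mathbb E\gamma,\quad\tilde\gamma=\frac{\mathbb E[\tau\gamma]}s,\quad g=\frac1{|P|}\sum_pt_p(\gamma-\phi(p)).$$
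Primes refer to an independent copy $(t',c')$. Let $v=\mathbb E\|\gamma-\bar\gamma\|^2$, and choose $u\in[1-\alpha,1]$ with $\mathbb E[\tau\|\gamma-\bar\gamma\|^2]=uv$. By independence,
$$\mathbb E[\tau'\|c-c'\|]=(u+s)v,\qquad\mathbb E[(\tau+\tau'-1)\|c-c'\|]=2(u+s-1)v.\tag{2}$$

*Step 1: an exact expression for $V$.* Fix $(t,c)$ and let $W(x)=f_t(x)+\beta\,\mathbb E[\tau'\|x-c'\|]$. Expanding each squared distance around $\gamma$ gives
$$W(x)=W(c)+(\tau+b)\|x-c\|+2\big\langle g+b(\gamma-\tilde\gamma),\,\phi(x)-\gamma\big\rangle.$$
Average over $x=z$ and then over $(t,c)$. Using (2), we get
$$V=(1+\theta)A+\beta(u+s)v-2\theta Q,\qquad Q=\mathbb E\,\frac{\langle g+b(\gamma-\tilde\gamma),g\rangle}{\tau+b}.\tag{3}$$

*Step 2: any two masks overlap.* The average of $\min(t_p,t'_p)$ is at least $\tau+\tau'-1$. The triangle inequality therefore gives $(\tau+\tau'-1)\|c-c'\|\le f_t(c)+f_{t'}(c')$. By (2),
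$$(u+s-1)v\le A.\tag{4}$$

For each $p$, the triangle inequality also gives
$$I_p:=\langle\gamma-\phi(p),\gamma-\gamma'\rangle=\tfrac12\big(\|c-p\|+\|c-c'\|-\|c'-p\|\big)\ge0.$$
Likewise $I_p':=\langle\gamma'-\phi(p),\gamma'-\gamma\rangle\ge0$, and $I_p+I_p'=\|c-c'\|$. Thus
$$\langle g-g',\gamma-\gamma'\rangle=\frac1{|P|}\sum_p(t_pI_p+t_p'I_p')\ge(\tau+\tau'-1)\|c-c'\|.$$
Taking expectations and dividing by two yields
$$\mathbb E\langle g,\gamma-\bar\gamma\rangle\ge(u+s-1)v.\tag{5}$$

*Step 3: a lower bound on $Q$.* Put $w=g+\frac b2(\gamma-\tilde\gamma)$ and $\kappa=1-\frac32\alpha>0$. The numerator in $Q$ equals $\|w\|^2-\frac{b^2}4\|\gamma-\tilde\gamma\|^2$. Expanding $\|w-\kappa(\tau+b)(\gamma-\bar\gamma)\|^2\ge0$ and using (5), we obtain
$$\mathbb E\frac{\|w\|^2}{\tau+b}\ge2\kappa\,\mathbb E\langle w,\gamma-\bar\gamma\rangle-\kappa^2(u+b)v\ge\Big[2\kappa\Big(u+s-1+\frac b2\Big)-\kappa^2(u+b)\Big]v.$$
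The point $\tilde\gamma$ minimizes $x\mapsto\mathbb E[\tau\|\gamma-x\|^2]$. Since $\tau+b\ge1$ and $\tau\ge1-\alpha$,
$$\mathbb E\frac{\|\gamma-\tilde\gamma\|^2}{\tau+b}\le\frac{\mathbb E[\tau\|\gamma-\tilde\gamma\|^2]}{1-\alpha}\le\frac{uv}{1-\alpha}.$$
As $b=\beta s$, it follows that $Q\ge q(u,s)\,v$, where
$$q(u,s)=2\kappa\Big(u+s-1+\frac{\beta s}2\Big)-\kappa^2(u+\beta s)-\frac{\beta^2s^2u}{4(1-\alpha)}.\tag{6}$$
An elementary calculation (Claim A.1) shows that $q(u,s)\ge\omega(u+s)/2$ on $[1-\alpha,1]^2$.

*Step 4: conclusion for zero heights.* Substitute this bound and $\beta=\lambda\omega$ into (3):
$$V\le(1+\theta)A+(\lambda-\theta)\,\omega(u+s)v.$$
Because $u+s\ge2(1-\alpha)$, we have $\omega(u+s)\le2(1-\alpha)(u+s-1)$. Now (4) and (1) give $V\le\rho A$.

*Step 5: general heights.* Replace $c$ by the point $c^+=(c^\circ,he_J)\in\mathbb R^{d+M}$, where $e_J$ is an independent uniformly random standard basis vector of $\mathbb R^M$. Pad the points of $P$ with zeros, so that $\|p-c^+\|=D(p,c)$. Apply the case already proved and call the rounded point $z^+$. Its first $d$ coordinates form $z$, so $\|p-z\|\le\|p-z^+\|$.

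On the event $J\ne J'$ we also have $D(z,c')\le\|z^+-c'^+\|$. This event has probability $1-1/M$ and is independent of $(z,\tau',c')$. The lemma therefore holds with its second term multiplied by $1-1/M$. Let $M\to\infty$. ∎

We can now bound the cost of the game. The statement allows arbitrary lists, which will be useful in Appendix B.

**Lemma 2.5.** *Fix lists with $D(a_i,c)\le R_i$ for all $c\in L_i$. Fix candidates $\hat c_i\in L_i$ and points $y_i$ with $\|y_i-a_i\|\le R_i$. The output of Algorithm 2 has expected cost at most*
$$\rho\sum_i\Big[\mathtt{Cost}(X_i^*,y_i)+2\mathcal E_i(\hat c_i,y_i)+12\eta n_iR_i\Big].$$

*Proof.* Consider one round and condition on the earlier ones. Put
$$\Delta_p^-=\Delta_p+\min(o_p,0),\qquad\Lambda_i=\sum_c\mu_i(c)\,\ell_i(t^c,c).$$

*Step 1: the losses pay for the clustering.* For $p\in\tilde X_i$ we have $\mathtt{dist}(p,Z)\le\Delta_p+\min(\|\bar p-z_i\|,o_p)$ and $\|\bar p-z_i\|\le2B_i$. Checking the cases $o_p<0$, $0\le o_p\le2B_i$ and $o_p>2B_i$ gives
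$$\mathtt{dist}(p,Z)\le\Delta_p^-+\min(\|\bar p-z_i\|,\pi_p)\le\Delta_p^-+t_p^c\|\bar p-z_i\|+(1-t_p^c)\pi_p,$$
where $c$ is the candidate drawn by cluster $i$. The price $\pi_p$ depends only on the announcements of the other clusters, so it is independent of $c$. Apply Lemma 2.4 to the multiset of points $\bar p$ to bound the middle terms. Summing over $i$ gives
$$\mathbb E\,\mathtt{Cost}(X,Z)\le\mathbb E\Big[\sum_p\Delta_p^-+\sum_i\Lambda_i\Big].\tag{7}$$

*Step 2: regret.* Each of $D(\bar p,c)$, $D(z_i,c)$ and $\pi_p$ lies in $[0,2B_i]$, and $\beta\le1\le\rho$. So the values of $G$ in Algorithm 2 are valid. Apply Proposition 1.2(1) against the expert $\hat c_i$, and then Proposition 1.2(2) for that expert against the mask $\mathbf 1_{T_i}$. In every execution, the average of $\Lambda_i-\ell_i(\mathbf 1_{T_i},\hat c_i)$ over the rounds is at most
$$4\rho B_in_i\,\frac{\sqrt{2\ln L}+1}{\sqrt N}\le11\rho\,\eta n_iR_i.\tag{8}$$

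*Step 3: the true masks have small loss.* Every point satisfies $\Delta_p^-\le\Delta_p$ and $\Delta_p^-+\pi_p\le\Delta_p+o_p$. A point $p\in X_i^*\setminus T_i$ has a predicted label other than $i$, so $\Delta_p+o_p\le\|p-z_i\|$. Grouping the mislabeled points by their true cluster gives
$$\sum_p\Delta_p^-+\sum_i\ell_i(\mathbf 1_{T_i},\hat c_i)\le\sum_i(Y_i+Y_i'),$$
where
$$Y_i=\sum_{p\in T_i}\big(\Delta_p+\rho D(\bar p,\hat c_i)\big),\qquad Y_i'=\sum_{p\in X_i^*\setminus T_i}\|p-z_i\|-\beta|T_i|\,D(z_i,\hat c_i).$$

Let $\mathrm{err}_i$ be the error function of the pair $(\hat c_i,y_i)$. By Claim A.2, $\Delta_p+\|\bar p-y_i\|\le\|p-y_i\|+\eta R_i$. Hence
$$Y_i\le\rho\Big[\mathtt{Cost}(T_i,y_i)+\eta n_iR_i+\mathcal E_i(\hat c_i,y_i)\Big].$$
Next, $\|p-z_i\|\le\|p-y_i\|+D(z_i,\hat c_i)+\mathrm{err}_i(z_i)$. Since $|X_i^*\setminus T_i|\le\beta|T_i|\le n_i$, the negative term of $Y_i'$ absorbs all the terms $D(z_i,\hat c_i)$. Thus
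$$Y_i'\le\mathtt{Cost}(X_i^*\setminus T_i,y_i)+n_i\,\mathrm{err}_i(z_i).$$
Each $p\in\tilde X_i$ is selected for the announcement with probability at most $1/n_i$. If none is selected, then $z_i=c^\circ$ for some $c\in L_i$. Therefore $n_i\,\mathbb E\,\mathrm{err}_i(z_i)\le\mathcal E_i(\hat c_i,y_i)$.

Average (7) over the rounds, apply (8), and insert the bounds on $Y_i$ and $Y_i'$. The cheapest round costs no more than the average, which proves the lemma. ∎

**Proof of Theorem 2.1.** We begin with the ratio. Condition on anchors for which Lemma 2.2 holds. In one repetition, apply Lemma 2.5 with $y_i=c_i^*$ and the best $\hat c_i$, and take the expectation over the lists using Lemma 2.3. The expected cost is at most
$$\rho\Big[\mathrm{OPT}+12\zeta\sum_in_i\|a_i-c_i^*\|+16\eta\sum_in_iR_i\Big]\le\rho\big(1+O(\zeta/\omega)\big)\mathrm{OPT}.$$
By Markov's inequality, a repetition exceeds $1+\zeta$ times this bound with probability at most $1/(1+\zeta)\le e^{-\zeta/2}$. All repetitions do so with probability at most $\delta/2$. Since $\rho\le1/\omega$, the output has ratio $\rho+O(\zeta/\omega^2)\le\rho+\epsilon$ with probability at least $1-\delta$, provided $c_0$ is small enough.

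We turn to the running time. Localization takes $O(ndk+nd\log(2k/\delta))$ time, using linear-time selection. To project a vector onto the set of masks, first clip it to $[0,1]^{n_i}$. If the resulting sum is too small, the projection has sum exactly $(1-\alpha)n_i$. Finding it is a continuous quadratic knapsack problem, solvable in $O(n_i)$ time (Brucker 1984).

One round, including the evaluation of $Z$, thus takes $O(nd(k+L))$ time. There are $N=O(K^4\zeta^{-4}\log(2L))$ rounds in each of $O(\zeta^{-1}\log(2/\delta))$ repetitions. Building the lists takes $kd\,2^{O(\zeta^{-2}\log(1/\zeta))}\log(2K)$ time per repetition. Substituting the bound on $L$ from Lemma 2.3 gives the stated time. ∎

## 3 Conclusion and Future Work

Choosing the centers jointly lowers the coefficient of $\alpha$ in the approximation ratio to one. The earlier coefficients were six and four, and a cluster-by-cluster analysis cannot go below two. The results are theoretical: the constants in the running time are large, and we report no experiments.

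We do not know whether the coefficient one is optimal for polynomial-time algorithms. It is also open whether the ratio $\rho(\alpha)+\epsilon$ itself can be reached in time polynomial in $1/\epsilon$, and whether the factor $k$ in the running time can be avoided.

## References

- Bădoiu, M.; Har-Peled, S.; and Indyk, P. 2002. Approximate clustering via core-sets. *STOC*.
- Blum, A.; Hajiaghayi, M.; Ligett, K.; and Roth, A. 2008. Regret minimization and the price of total anarchy. *STOC*.
- Brucker, P. 1984. An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters* 3.
- Byrka, J.; Guo, Y.; Hu, Y. S.; Li, S.; Shin, Y.; Vajanopath, P.; Wan, C.; and Wang, Z. 2026. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Cheng, K.; Song, S.; Mo, G.; and Ding, H. 2026. Sample-and-Search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. *AAAI*. arXiv:2603.10721.
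- Cohen, M. B.; Lee, Y. T.; Miller, G.; Pachocki, J.; and Sidford, A. 2016. Geometric median in nearly linear time. *STOC*.
- Cohen-Addad, V.; Grandoni, F.; Lee, E.; Schwiegelshohn, C.; and Svensson, O. 2025. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *STOC*.
- Cohen-Addad, V.; Karthik C. S.; and Lee, E. 2022. Johnson coverage hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$ metrics. *SODA*.
- Ergun, J. C.; Feng, Z.; Silwal, S.; Woodruff, D. P.; and Zhou, S. 2022. Learning-augmented $k$-means clustering. *ICLR*.
- Fan, C.; and Shin, K. 2025. Learning augmented graph $k$-clustering. *COLT*. arXiv:2506.13533.
- Hebbar, A.; Ge, R.; Kumar, A.; and Panigrahi, D. 2026. Learning-augmented algorithms for $k$-median via online learning. arXiv:2603.18157.
- Huang, J.; Feng, Q.; Huang, Z.; Zhang, Z.; Xu, J.; and Wang, J. 2025. New algorithms for the learning-augmented $k$-means problem. *ICLR*.
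- Kumar, A.; Sabharwal, Y.; and Sen, S. 2010. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* 57(2).
- Nguyen, T.; Chaturvedi, A.; and Nguyen, H. L. 2023. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*.
- OpenAI. 2026. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math.
- Roughgarden, T. 2015. Intrinsic robustness of the price of anarchy. *J. ACM* 62(5).
- Schoenberg, I. J. 1937. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Annals of Mathematics* 38.
- Sohler, C.; and Woodruff, D. P. 2018. Strong coresets for $k$-median and subspace approximation: Goodbye dimension. *FOCS*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Missing Proofs

**Claim A.1.** *For $0\le\alpha<1/2$ and $u,s\in[1-\alpha,1]$, the function in (6) satisfies $q(u,s)\ge\omega(u+s)/2$.*

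*Proof.* Let $\Psi(u,s)=q(u,s)-\omega(u+s)/2$. Write $u=1-\alpha+x$ and $s=1-\alpha+y$, so that $0\le x,y\le1/2$. At $x=y=0$ we have $q=\kappa^2-\alpha^2/4=(1-\alpha)\omega$, and hence $\Psi=0$. Since $\Psi$ is affine in $u$,
$$\Psi(u,1-\alpha)=x\Big(\frac12+\alpha-\frac{9\alpha^2}4-\frac{\alpha^2}{4(1-\alpha)}\Big)\ge x\Big(\frac12+\alpha-\frac{11\alpha^2}4\Big)\ge\frac{5x}{16}.$$
Moreover,
$$\Psi(u,s)-\Psi(u,1-\alpha)=y\Big(\frac32-2\alpha+\beta\kappa(1-\kappa)-\frac{\beta^2(s+1-\alpha)}4\cdot\frac u{1-\alpha}\Big).$$
Here $\beta^2(s+1-\alpha)\le\beta(2-\alpha)=\alpha+\beta\le3/2$ and $u/(1-\alpha)\le1+2x$. So the last bracket is at least $\frac12-\frac38(1+2x)\ge-x/2$. Therefore $\Psi(u,s)\ge5x/16-x/4\ge0$. ∎

**Claim A.2.** *If $p\in\tilde X_i$ and $\|y-a_i\|\le R_i$, then $\Delta_p+\|\bar p-y\|\le\|p-y\|+\eta R_i$.*

*Proof.* The claim is immediate if $\Delta_p=0$ or $R_i=0$. Otherwise, translate so that $a_i=0$ and let $x=\langle y,p/\|p\|\rangle$. Then $x\le R_i\le B_i/2$ and $\|p-y\|\ge\Delta_p+B_i-x$. On the other hand,
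$$\|\bar p-y\|\le\sqrt{(B_i-x)^2+R_i^2}\le B_i-x+\frac{R_i^2}{2(B_i-x)}\le B_i-x+\eta R_i.\qquad∎$$

## B An Algorithm with Polynomial Dependence on $1/\epsilon$

The exponential factor in Theorem 2.1 comes only from the lists. We now replace each list by a few one-parameter families. The geometric reason this works is that the median objective is nearly flat along at most one axis, a fact also central to Cohen et al. (2016).

### B.1 The Proposed Algorithm and Main Theorem

Let $\alpha\le1/5$, so that $\eta=\zeta$. Replace steps 4(a) and 4(b) by the following construction, carried out once. If $R_i=0$, take $L_i=\{(a_i,0)\}$. Otherwise repeat these steps $\lceil50\ln(4k/\delta)\rceil$ times.

1. Draw independent uniform points $p,p'\in\tilde X_i$. Let $\nu=(p-p')/\|p-p'\|$, or any unit vector if $p=p'$.
2. For each integer $j$ with $|j|\le1/\zeta$, form the slab
$$\{y:\ \|y-a_i\|\le R_i,\ \ |\langle y-a_i,\nu\rangle-j\zeta R_i|\le\zeta R_i\}.$$
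3. In each slab, find a point $y$ that minimizes $\mathtt{Cost}(\tilde X_i,\cdot)$ over the slab up to an additive $\zeta n_iR_i$. Add $(y,0)$ to $L_i$.

**Theorem B.1.** *There is an absolute constant $C$ such that the following holds for $\alpha\le1/5$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the modified algorithm has ratio at most $1+\alpha+C\alpha^2+\epsilon$. Its running time is $O(\epsilon^{-7}ndk\log^3(2k/\delta))$.*

Our value of $C$ is large, so this theorem is of interest for small $\alpha$.

### B.2 Proof of Theorem B.1

**Lemma B.2.** *Assume the conclusion of Lemma 2.2 and $R_i>0$. With probability at least $1/50$, one repetition produces a point $y$ with $\mathtt{Cost}(X_i^*,y)\le(1+O(\alpha^2+\zeta))\mathrm{OPT}_i$.*

*Proof.* Write $S=X_i^*$ and $c=c_i^*$. Recall that $0.8n_i\le|S|\le1.25n_i$ and $0<R_i\le440r_i$. Since $c$ is a median of $S$, there are vectors $u_p$ of norm at most one with
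$$p-c=\|p-c\|u_p,\qquad\sum_{p\in S}u_p=0.$$
By averaging, we may give all points located at $c$ the same vector. Call a unit vector $w$ *flat* if $|\langle u_p,w\rangle|>0.99$ for more than $0.9|S|$ points $p\in S$.

*Step 1: the cost grows in directions that are not flat.* Let $y'=c+xw$ with $0\le x\le2R_i$. Then
$$\mathtt{Cost}(S,y')-\mathrm{OPT}_i=\sum_{p\in S}\psi_p,\qquad\psi_p=\|p-y'\|-\langle u_p,p-y'\rangle\ge0,$$
and
$$2\|p-y'\|\,\psi_p\ge\|p-y'\|^2-\langle u_p,p-y'\rangle^2=x^2\big(1-\langle u_p,w\rangle^2\big).$$
Suppose $w$ is not flat. By Markov's inequality, at least $0.05|S|$ points satisfy both $|\langle u_p,w\rangle|\le0.99$ and $\|p-c\|\le25r_i$. For these points $\|p-y'\|\le905r_i$. So for an absolute constant $c_1>0$,
$$\mathtt{Cost}(S,c+xw)-\mathrm{OPT}_i\ge c_1n_ix^2/r_i.\tag{9}$$

*Step 2: with probability at least $1/50$, no flat vector is orthogonal to $\nu$.* We may assume that a flat vector $w_0$ exists. Let $S_\pm=\{p\in S:\pm\langle u_p,w_0\rangle>0.99\}$. From $\sum_pu_p=0$ we get $|S_\pm|\le|S|/1.99$, and flatness then gives $|S_\pm|\ge0.39|S|$. Each of the two sets therefore has at least $0.19|S|\ge0.15n_i$ points in $\tilde X_i$. So $p\in S_+$ and $p'\in S_-$ with probability at least $1/50$.

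In that event $p$ and $p'$ are not both at $c$, and
$$\langle p-p',w_0\rangle>0.99(\|p-c\|+\|p'-c\|)\ge0.99\|p-p'\|.$$
For any flat $w$, some $u_q$ satisfies the defining inequality for both $w$ and $w_0$. The angle between the lines spanned by $\nu$ and $w$ is thus less than $3\arccos0.99<\pi/2$.

*Step 3: the slab containing $c$ yields a good point.* Assume the event of Step 2. The slabs cover the ball of radius $R_i$ around $a_i$, so one of them contains $c$. Let $y$ be the point computed for it. Write $y-c=xw+x'\nu$, where $0\le x\le2R_i$, $|x'|\le2\zeta R_i$, and $w$ is a unit vector orthogonal to $\nu$ unless $x=0$. Put $E=\mathtt{Cost}(S,y)-\mathrm{OPT}_i$.

We have $\mathtt{Cost}(\tilde X_i,y)\le\mathtt{Cost}(\tilde X_i,c)+\zeta n_iR_i$, and the symmetric difference of $S$ and $\tilde X_i$ has at most $3\alpha n_i$ points. Hence
$$E\le3\alpha n_ix+O(\zeta n_ir_i).$$
By (9) and the triangle inequality,
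$$E\ge c_1n_ix^2/r_i-O(\zeta n_ir_i).$$
Subtracting the second inequality from twice the first gives
$$E\le n_i\big(6\alpha x-c_1x^2/r_i\big)+O(\zeta n_ir_i)\le\big(9\alpha^2/c_1+O(\zeta)\big)\mathrm{OPT}_i.\qquad∎$$

**Proof of Theorem B.1.** With probability at least $1-\delta/2$, Lemma 2.2 holds and every list contains a candidate $(y_i,0)$ with the guarantee of Lemma B.2. When $R_i=0$, we take $y_i=a_i=c_i^*$. Apply Lemma 2.5 with $\hat c_i=(y_i,0)$, for which $\mathcal E_i(\hat c_i,y_i)=0$. One run of the game has expected cost at most
$$\rho\big(1+O(\alpha^2+\zeta)\big)\mathrm{OPT}=\big(1+\alpha+O(\alpha^2+\zeta)\big)\mathrm{OPT}.$$
The repetition argument in the proof of Theorem 2.1 gives the stated ratio and probability.

For the time, the lists have size $L=O(\zeta^{-1}\log(2k/\delta))$. By Proposition 1.2(2), the best of $O(\zeta^{-2})$ projected subgradient iterates solves each slab problem to the required accuracy. Projection onto a slab is a planar problem by rotational symmetry, and takes $O(d)$ time. The lists therefore cost $O(\zeta^{-2}Lnd)$, and the games cost $O(\zeta^{-5}\log(2/\delta)\log(2L)\,nd(k+L))$. Since $\zeta=\Theta(\epsilon)$, both are within the claimed bound. ∎
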